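# When Is the Equilibrium of the Fake Data Game Unique?

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver who relies on a data stream must judge whether someone is inserting fake items into it. Li and Whinston (2020) model this problem as a continuous-time game and state that it has a unique Markov Perfect Equilibrium (MPE). They linearize the jumps of the belief, and they make timing uninformative by letting the volume of an honest source mirror that of a corrupted one. We study the game with exact jumps and hidden deviations, for a sender with enough capacity to harm the receiver. For every positive, bounded, exogenous intensity of honest traffic, a Nash equilibrium exists, and the sender's equilibrium payoff is unique for all but countably many priors. If an honest source carries just the ordinary Poisson stream and the content distributions are not mutually singular, then at every prior all Nash equilibria have the public behavior of a single MPE. Under mirroring, uniqueness fails: for all such payoff and rate parameters, some binary detector produces two MPEs with different payoffs. For a class of detectors that includes the informative full-support binary ones, an explicit patience condition restores payoff uniqueness, outside countably many priors, among strategies that depend on past contents. Its constant is best possible.

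**Keywords:** fake data, game theory, point process, equilibrium uniqueness

## 1. Introduction

A detector that inspects data one item at a time makes mistakes, so a receiver can gain by judging a source from its whole record. How she should read the record depends on how a sender of fake data would behave. A detection method based on equilibrium therefore needs the equilibrium to be determinate.

Li and Whinston (2020) give a model of this interaction. A sender (he) adds fake items to an ordinary stream. A receiver (she), unsure whether he exists, decides how much to rely on the stream. Their main result, Theorem 2, states that there is exactly one MPE. Three features limit that result.

First, it compares only Markov strategies. Second, it assumes that an honest source produces data at exactly the total rate expected of a corrupted one. We call this *mirroring*; they list learning from timing as an open direction. Third, their equation (13) replaces a jump of the value function by a first-order term, and their equation (15) lets the receiver's updating rule move with the sender's choice. We keep the exact jumps and hold her conjecture fixed when he deviates. Our statements therefore concern the game itself, rather than their differential system.

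We allow honest traffic to have any positive bounded intensity, which may depend on the entire history. Content distributions and the discount rate are arbitrary, and the sender may use private information and randomization. Our standing assumption is that at full capacity he does the receiver more harm than the ordinary data does her good.

Theorem 4 proves that an equilibrium exists and that a more suspicious prior never gives the sender a higher payoff, whichever equilibria are compared. His payoff is thus unique outside a countable set of priors. Theorem 5 treats an honest source that carries the ordinary Poisson stream alone. Provided the content distributions are not mutually singular, it proves uniqueness at every prior among *all* Nash equilibria, up to null sets and the sender's private randomization. The equilibrium is Markov and follows a power law at high suspicion.

Mirroring makes honest traffic depend on the equilibrium being played, and this destroys uniqueness. Theorem 6 constructs two MPEs with different payoffs for a suitable binary detector. Theorem 7 gives a patience condition that restores payoff uniqueness outside countably many priors. It applies to full-support finite detectors with one reassuring outcome, and to strategies that depend on past contents.

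The closest work outside the fake data literature concerns deception and reputation. Anderson and Smith (2013) find the unique equilibrium of a competitive game with Brownian noise. Faingold and Sannikov (2011) give conditions under which the sequential equilibrium of a Brownian reputation game is unique and Markov, and their Section 9 treats Poisson signals. Bénabou and Laroque (1992) and Ekmekci et al. (2022) study manipulation with binary and Brownian signals, respectively. Dilmé and Kolb (2026) prove generic uniqueness in a finite-horizon chain-store game with public news. To our knowledge, these results do not cover arbitrary content distributions or history-dependent honest traffic.

Our method borrows two ideas. Pairing a difference of states with a difference of values is the monotonicity device of Hu and Peng (1995) and Lasry and Lions (2007). The usual monotonicity fails here, and the new step is a normalization that repairs it (Lemma 3). The existence proof combines that lemma with the recursion of Abreu et al. (1990), written in the coordinates of Minty (1962).

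## 2. Model Development

We write $\lambda$, $a$ and $\mu$ for the intensities that Li and Whinston call $\Lambda_0$, $\Lambda_a$ and $\Lambda_0'$.

### 2.1. Point Processes

Each item has a *mark* $\xi$, its feature vector, in a standard Borel space $\Omega$. Ordinary and fake marks have laws $P_0$ and $P_a$, with expectations $E_0$ and $E_a$. Let $\ell$ be the density, with respect to $P_0$, of the absolutely continuous part of $P_a$, and put $\sigma=1-E_0\ell$. A mark from the singular part exposes the sender and ends the game. This is the terminal condition $V(1)=0$ of Li and Whinston.

A *node* $h$ is a finite sequence of arrival times and marks without exposure. Its last arrival time is $t_h$, with $t_\emptyset=0$. A *history* is a pair $(h,t)$ with $t\ge t_h$. For a function $f$ of the history, $\dot f$ is its derivative in $t$, and $f^\xi$ is its value just after a further item with mark $\xi$ arrives at time $t$. "Almost every" (a.e.) refers to Lebesgue measure for times and $P_0$ for marks. The empty node has positive mass.

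### 2.2. Players' Information Structure

In State 1, ordinary items arrive at rate $\lambda>0$, and the sender adds fake items at a rate $b_t\in[0,c]$. His strategy $b$ is any process that is predictable for his information, which includes the public history. Its *public intensity* $a(h,t)$ is its predictable projection on the public history. Public traffic then has intensity measure $\lambda P_0+aP_a$.

In State 2 there is no sender, and traffic has intensity measure $\mu P_0$. Here $\mu$ is a given positive bounded Borel function of the history.

The receiver's belief in State 1 is $q$, with prior $q_0\in(0,1)$. By the likelihood formula for marked point processes (Jacod, 1975), $q/(1-q)=Z/B$. The process $Z$ starts at $q_0/(1-q_0)$ and satisfies

$$\dot Z=-aZ,\qquad Z^\xi=Z\,(1+a\ell(\xi)/\lambda).\tag{1}$$

The process $B$ starts at 1 and satisfies $\dot B=(\lambda-\mu)B$ and $B^\xi=B\mu/\lambda$. We put $y=\mu B$. This positive function depends on neither the prior nor the strategies.

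### 2.3. Players' Payoff Structure

The receiver chooses her dependence $p\in[0,1]$ as a Borel function of the history. She gains 1 per ordinary item used and loses $L$ per fake item used. Her choice does not affect what she observes, so, as in Li and Whinston, she maximizes her flow payoff

$$p\,[(1-q)\mu+q(\lambda-La)].\tag{2}$$

Equivalently,

$$p=1\ \text{ if }a<A,\qquad p=0\ \text{ if }a>A,\qquad\text{where } A=(\lambda+y/Z)/L.\tag{3}$$

The sender maximizes $E\int e^{-rt}p_tb_t\,dt$ up to exposure, where $r>0$. Throughout we assume $Lc>\lambda$. Otherwise full dependence is always optimal for the receiver.

**Definition 1** *An* equilibrium *is a pair $(b,p)$ such that $b$ is optimal against $p$ and (3) holds a.e. for the public intensity of $b$. An* MPE *is a pair of functions of the belief that gives an equilibrium from every prior. A* mirrored equilibrium *is a pair that is an equilibrium for $\mu=\lambda+a$, where $a$ is its own public intensity.*

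Thus "equilibrium" means Nash equilibrium, with no Markov or perfection requirement. Under mirroring, our belief update and objective (2) reduce to equations (3) and (7) of Li and Whinston. We write $q^*=(\lambda+c)/(c(1+L))$ for their threshold belief.

## 3. Equilibrium Analysis

We begin with the sender. If $w$ is his continuation value, then a fake item costs him $D=w-E_0[\ell w^\xi]$ in future payoff, and its net gain is $u=p-D$. The exact Hamilton–Jacobi–Bellman conditions are

$$\dot w=(r+\lambda)w-\lambda E_0w^\xi-cu^+,\tag{4}$$

$$au=cu^+.\tag{5}$$

Condition (5) says that $a=c$ if $u>0$ and $a=0$ if $u<0$. Put $\beta=(\lambda+c)/(r+\lambda+c)<1$.

**Lemma 2** *For every $p$ there is a bounded Borel function $w$, locally absolutely continuous in $t$, that satisfies (4) a.e. For any such $w$, the sender's best payoff is $w(\emptyset,0)$. A strategy is optimal if and only if its public intensity satisfies (5) a.e.*

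**Proof** The map

$$w\mapsto\int_t^\infty e^{-(r+\lambda+c)(s-t)}\Big(\lambda E_0w^\xi+c\max\{w,\;p+E_0[\ell w^\xi]\}\Big)(h,s)\,ds$$

is a contraction of modulus $\beta$ on bounded Borel functions. Its fixed point solves (4).

Set $w=0$ after exposure. Under any strategy $b$, equation (4) gives $e^{-rt}w$ the drift $e^{-rt}(bu-cu^+-pb)$. Hence the payoff of $b$ is

$$w(\emptyset,0)-E\int e^{-rt}(cu^+-bu)\,dt.$$

The integrand is nonnegative, and it vanishes for $b=c\mathbf 1_{\{u>0\}}$. Since $u$ is public, we may replace $b$ by $a$ in the integrand. Since $Z>0$, the null sets of histories before exposure are the same under every strategy. ∎

Equilibria therefore correspond to solutions of (1), (3), (4) and (5). A *segment* at node $h$ is a solution $(Z,w,a,p,w^\xi)$ of these conditions for a.e. $t\ge t_h$, with $Z>0$ and with $w$ and $w^\xi$ bounded. In a segment, $w^\xi$ is simply a function of $(t,\xi)$.

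For two segments at the same node, write $\Delta f=f-\tilde f$ and define

$$\rho=\frac{Z-\tilde Z}{Z+\tilde Z},\qquad J=\rho\,\Delta w.$$

Then $J>0$ means that the more suspected sender has the higher value.

**Lemma 3** *For a.e. $t$ there are $j\in[0,c]$ and a function $\omega$ with $\lambda\le\omega\le\lambda+j\ell$ such that*

$$\dot J\ge(r+\lambda+j)J-E_0[\omega J^\xi].\tag{6}$$

*Consequently, if $J^\xi\le K$ a.e. for a constant $K\ge0$, then $J\le\beta K$ for all $t\ge t_h$.*

**Proof** Put $S=Z+\tilde Z$, $x=aZ$, $\tilde x=\tilde a\tilde Z$ and $s=(x+\tilde x)/S\in[0,c]$. By (1),

$$\dot\rho=s\rho-\frac{\Delta x}{S},\qquad \rho^\xi=\frac{\lambda\Delta Z+\ell\Delta x}{S(\lambda+s\ell)}.$$

*Case 1: $\Delta x\,\Delta p\le0$.* Substituting (4) gives

$$\dot J=(r+\lambda+s)J-E_0[(\lambda+s\ell)J^\xi]+\frac{\Delta x\,\Delta u-c\,\Delta Z\,(u^+-\tilde u^+)-\Delta x\,\Delta p}{S}.$$

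By (5),

$$\Delta x\,\Delta u=Z(au-a\tilde u)+\tilde Z(\tilde a\tilde u-\tilde au)\ge c\,\Delta Z\,(u^+-\tilde u^+).$$

The last fraction is therefore nonnegative, and (6) holds with $j=s$ and $\omega=\lambda+s\ell$.

*Case 2: $\Delta x\,\Delta p>0$.* Exchanging the segments leaves $J$ unchanged, so assume $\Delta x>0$ and $p>\tilde p$. Then $p>0$ and $\tilde p<1$, and (3) gives

$$Lx\le y+\lambda Z,\qquad L\tilde x\ge y+\lambda\tilde Z.$$

Hence $0<L\Delta x\le\lambda\Delta Z$. It follows that $\rho>0$ and $a\le A<\tilde A\le\tilde a\le c$. In particular, $u^+=0$.

Put $k=\Delta x/\Delta Z$. Since $\Delta x=a\Delta Z+(a-\tilde a)\tilde Z$, we have $0<k<a<s$. Moreover,

$$\dot\rho=(s-k)\rho,\qquad \rho^\xi=\rho\,\frac{\lambda+k\ell}{\lambda+s\ell},\qquad \Delta\dot w\ge(r+\lambda)\Delta w-\lambda E_0\Delta w^\xi.$$

These relations give (6) with $j=s-k$ and

$$\omega=\lambda\,\frac{\lambda+s\ell}{\lambda+k\ell}=\lambda+\frac{\lambda j\ell}{\lambda+k\ell}\in[\lambda,\lambda+j\ell].$$

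For the last assertion, $E_0\omega\le\lambda+j\le\beta(r+\lambda+j)$. Thus $\dot J\ge r(J-\beta K)$ a.e. on $\{J>\beta K\}$. If $J$ ever exceeded $\beta K$, it would grow without bound, which is impossible. ∎

We can now treat arbitrary honest traffic.

**Theorem 4** *Fix any $P_0$, $P_a$ and any positive bounded Borel $\mu$.*

*i) An equilibrium exists for every prior. Moreover, there is a continuous curve of pairs (prior, equilibrium payoff of the sender) that passes over every prior.*

*ii) If $q_0>\tilde q_0$, every equilibrium payoff of the sender at $q_0$ is at most every one at $\tilde q_0$. His equilibrium payoff is therefore unique for all but countably many priors.*

*iii) Suppose that in some equilibrium the set $\{a=A=c\}$ is null. Then every equilibrium with the same prior has the same $w$ a.e. If also $D\notin\{0,1\}$ a.e., then it has the same $a$ and $p$ a.e.*

*iv) If $\mu$ is constant between arrivals, then $\{a=A=c\}\subset\{\mu=\lambda+c,\ q=q^*\}$ up to a null set. In particular, if such a $\mu$ never equals $\lambda+c$, the sender's equilibrium payoff is unique for every prior.*

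**Proof** Part i) is proved in the Appendix.

ii) Take two equilibria with arbitrary priors. Let $K$ be the essential supremum over nodes of $\sup_tJ^+$, which is finite. Lemma 3 gives $K\le\beta K$, so $K=0$. At the initial history this is the stated ordering. The open intervals between the infimum and the supremum of the payoffs at different priors are disjoint, so only countably many are nonempty.

iii) Take a second equilibrium with the same prior. We have just shown that $J\le0$ and $J^\xi\le0$ a.e. Thus (6) gives

$$\dot J\ge(r+\lambda+c)J-\lambda E_0J^\xi\ge(r+\lambda+c)J.$$

If $J=0$ at the start of a segment, it follows that $J=0$ throughout the segment and that $J^\xi=0$ a.e. Since $J(\emptyset,0)=0$, induction gives $J\equiv0$ at a.e. node.

On the open set of times where $\Delta w\ne0$, we therefore have $Z=\tilde Z$, and so $a=\tilde a$ a.e. If this common intensity is below $c$, then $u^+=\tilde u^+=0$. If it equals $c$, then $u,\tilde u\ge0$, and $p=\tilde p$ because $A\ne c$. In either case

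$$\Delta\dot w=(r+\lambda+j)\Delta w-E_0[(\lambda+j\ell)\Delta w^\xi]$$

with $j\in\{0,c\}$. The last step of Lemma 3, applied to $\pm\Delta w$, gives $\|\Delta w\|_\infty\le\beta\|\Delta w\|_\infty$. Hence $w=\tilde w$ and $D=\tilde D$ a.e.

Now assume $D\notin\{0,1\}$ a.e. Conditions (3) and (5) force $a=c$ if $D<0$, $a=0$ if $D>1$, and $a=\min(c,A)$ if $0<D<1$. So $aZ$ is the same $c$-Lipschitz function of $Z$ in both equilibria. Equation (1) and induction on arrivals give $Z=\tilde Z$ and $a=\tilde a$ a.e. Where $a\ne A$, condition (3) determines $p$. Where $a=A$, we have $0<a<c$ a.e., so $p=D$.

iv) Between arrivals, $y/Z$ has derivative $(\lambda+a-\mu)y/Z$. This derivative vanishes a.e. on the level set $\{A=c\}$. If also $a=c$, then $\mu=\lambda+c$, and $A=c$ becomes $q=q^*$. ∎

Parts iii) and iv) also apply to the traffic of Li and Whinston. Take a mirrored MPE whose belief almost surely never equals $q^*$, and hold its honest traffic fixed. Every other Nash equilibrium of that game then has the same continuation values.

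The simplest traffic without mirroring is $\mu\equiv\lambda$, so that an honest source is the same source with the sender removed. Here we obtain full uniqueness.

**Theorem 5** *Let $\mu\equiv\lambda$, and suppose that $P_0$ and $P_a$ are not mutually singular. There is an MPE, and at every prior every equilibrium has the same public intensity, dependence and beliefs as this MPE, a.e.*

*Its value $V$ is positive, continuous and strictly decreasing. Put $D(q,a)=V(q)-E_0[\ell V(q^\xi)]$, where $q^\xi$ has $1+a\ell(\xi)/\lambda$ times the odds of $q$. The strategies are*

$$a(q)=\max\Big\{a\le\min\Big(c,\frac{\lambda}{Lq}\Big):D(q,a)\le1\Big\},\qquad p(q)=\begin{cases}1,&q\le\lambda/(Lc),\\ D(q,a(q)),&q>\lambda/(Lc).\end{cases}\tag{7}$$

*For all $q$ sufficiently close to 1,*

$$a(q)=\frac{\lambda}{Lq},\qquad V(q)=C(1-q)^\gamma,\qquad p(q)=\big(1-E_0[\ell(1+\ell/L)^{-\gamma}]\big)V(q),$$

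*where $C>0$ is a constant and $\gamma$ is the unique positive root of*

$$\gamma/L+E_0(1+\ell/L)^{-\gamma}=1+r/\lambda.\tag{8}$$

**Proof** Here $B\equiv1$. Use the log odds $z=\log Z$, so that $A(z)=\lambda(1+e^{-z})/L=\lambda/(Lq)$. Define $z^*$ by $A(z^*)=c$.

*The value is a function of the belief.* By Theorem 4, the equilibrium payoff is a single-valued nonincreasing function $U(z)$ of the prior. By part i) its range is an interval, so it is continuous. Conditions (1) and (3)–(5) are now time-homogeneous. Hence, after a.e. node and at every time, the continuation of an equilibrium is an equilibrium for the current belief. Thus $w=U(z)$ in every equilibrium.

*Bounds.* The constant $c/(r+c\sigma)$ solves (4) for $p\equiv1$, so it bounds $U$ from above. In particular, $\sigma U\le c\sigma/(r+c\sigma)<1$.

If $U$ vanished at some prior, the strategy $b\equiv c$ would earn nothing, so $p=0$ a.e. Then $a\ge A>\lambda/L$, and $z\to-\infty$ along the history without arrivals. Eventually $A>c$, contradicting $a\le c$. Thus $U>0$.

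*Strict monotonicity.* Arrivals never lower $z$, so $w^\xi\le w$ and $D\ge0$. Suppose that $U$ is constant on a nondegenerate compact interval $I$, and start an equilibrium at any interior point. While $z\in I$, equation (4) gives $cu^+\ge rU>0$. Hence $a=c$ and $p>0$, which requires $z\le z^*$.

So $I\subset(-\infty,z^*]$, and before the first arrival $z$ descends through $I$ at speed $c$ with $p=1$. By (4) and continuity,

$$(r+\lambda+c)U(z)=c+E_0\big[(\lambda+c\ell)\,U\big(z+\log(1+c\ell/\lambda)\big)\big]\quad\text{on }I.$$

Fix $m>0$ in the support of the $P_0$-law of $\log(1+c\ell/\lambda)$. Such an $m$ exists because $P_0(\ell>0)>0$. The left side is constant on $I$ and $U$ is continuous and monotone, so $U$ is constant on $I+m$. Repeating the argument puts every $I+nm$ inside $(-\infty,z^*]$, which is impossible.

*Strategies.* It follows that $D(q,a)$ is jointly continuous and strictly increasing in $a$, with $0\le D(q,0)=\sigma V(q)<1$. So the function $a(q)$ in (7) is positive and continuous.

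Consider any $(a,p)$ that satisfies (3) and (5) at belief $q$. If $a>a(q)$, then either $D>1$, or $a>A$ and $p=0<D$. Both alternatives give $u<0$ and hence $a=0$, a contradiction. If $a<a(q)$, then $p=1>D$ and hence $a=c$, again a contradiction. Thus $a=a(q)$.

For $z<z^*$, condition (3) gives $p=1$. For $z>z^*$, we have $0<a<c$, so $p=D$. Between arrivals, $z$ solves a scalar autonomous equation with a continuous, strictly negative right side. Its solution is unique by separation of variables, and it spends no time at $z^*$. Every equilibrium therefore agrees a.e. with (7). Since an equilibrium exists from every prior, (7) is an MPE.

*High suspicion.* Uniformly in $a$, we have $D\le U(z)-(1-\sigma)U(\infty)$, and this bound tends to $\sigma U(\infty)<1$. So $a=A$ and $u=0$ on some interval $[\bar z,\infty)$. There $n=1/(1-q)$ satisfies

$$\dot n=-\lambda n/L,\qquad n^\xi=n(1+\ell/L).$$

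The left side of (8) is continuous and convex in $\gamma\ge0$, equals 1 at zero, and tends to infinity. So (8) has exactly one positive root.

Drive the belief by ordinary traffic alone, and let $T$ be the first time that $z$ reaches $\bar z$. By (4) and (8), both $e^{-rt}U(z)$ and $e^{-rt}n^{-\gamma}$ are bounded martingales up to $T$. There are no downward jumps, so optional stopping gives

$$U(z)/U(\bar z)=Ee^{-rT}=(n/\bar n)^{-\gamma},$$

where $\bar n=1+e^{\bar z}$. The formula for $p$ follows from $p=D$. ∎

## 4. An Illustrative Example

We now return to mirroring. Two mirrored equilibria generally have different honest traffic, so Lemma 3 does not compare them. A binary detector shows that uniqueness can then fail.

In this section and the next, $\Omega$ is finite and both laws have full support. Put

$$\theta=\frac{a}{\lambda+a},\quad\bar\theta=\frac{c}{\lambda+c},\quad\kappa=\frac1{1+L},\quad\delta=\frac{\lambda}{\lambda+r},\quad\eta=\frac{c}{r+\lambda+c},$$

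and write $m_s=1+s(\ell-1)$ for real $s$. Then $\kappa<\bar\theta$ and $q^*=\kappa/\bar\theta$. Under mirroring, the odds are constant between arrivals and are multiplied by $m_\theta(\xi)$ at an arrival. The receiver chooses $p=1$ if $q\theta<\kappa$ and $p=0$ if $q\theta>\kappa$.

Call strategies *content-based* if they are functions of the sequence of past marks. Every mirrored MPE is content-based. For such strategies $\dot w=0$, and (4) and (5) become

$$w=\delta E_0w^\xi+\eta(p-H)^+,\qquad H=\delta E_0w^\xi-E_aw^\xi,\tag{9}$$

with $\theta=\bar\theta$ if $p>H$ and $\theta=0$ if $p<H$. We will also use the identity

$$\delta E_0w^\xi+\eta(p-H)=\eta p+(1-\eta)\delta E_0w^\xi+\eta E_aw^\xi=\eta p+\beta E_0[m_{\bar\theta}w^\xi].\tag{10}$$

**Theorem 6** *For all $\lambda,c,r,L>0$ with $Lc>\lambda$, there are binary laws $P_0\ne P_a$ with full support for which both of the following are mirrored MPEs.*

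*i) The sender always uses intensity $c$. The receiver chooses $p=1$ for $q\le q^*$ and $p=0$ for $q>q^*$.*

*ii) For $q\le q^*$, the sender uses $c$ and $p=1$. For $q>q^*$, he uses $\lambda/((1+L)q-1)$ and $0<p(q)<1$.*

*His payoff is strictly higher in the first at all beliefs sufficiently close to 1.*

**Proof** See the Appendix. ∎

The intensity in ii) is the one reported by Li and Whinston. In i), the sender keeps sending to a receiver who has stopped using the source, because extra items give him extra chances to regain her trust. Mirroring prevents her from holding the extra volume against him.

For a numerical instance, take $\lambda=c=r=1$ and $L=3$. Both equilibria exist if the detector flags an ordinary item with probability $0.01$ and a fake item with probability $0.50501$.

## 5. Patient-sender Analysis

Enough patience rules out this kind of multiplicity. We measure the quality of the detector by

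$$\chi^2=\sum_\xi\frac{(P_0(\xi)-P_a(\xi))^2}{P_a(\xi)}=E_0[1/\ell]-1.$$

**Theorem 7** *Let $\Omega$ be finite, and let $P_0$ and $P_a$ have full support. A content-based mirrored equilibrium exists for every prior.*

*Suppose further that one mark $N$ has $\ell(N)<1$, that every other mark has $\ell>1$, and that*

$$r(\lambda+c)<\lambda^2\chi^2.\tag{11}$$

*Then the ordering in Theorem 4 ii) holds among content-based mirrored equilibria, and the sender's payoff in this class is unique for all but countably many priors. This conclusion becomes false if the right side of (11) is multiplied by any constant greater than 1.*

**Proof** See the Appendix. ∎

The assumption on marks holds for every pair of distinct full-support binary laws. For those, $\chi^2=(p_a-p_0)^2/(p_a(1-p_a))$, where $p_0$ and $p_a$ are the probabilities of a flag. Under (11), any two mirrored MPEs have the same value outside a countable set of beliefs.

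## 6. Conclusions and Future Directions

Uniqueness in the fake data game depends on how honest traffic is modeled. When that traffic is exogenous, equilibria exist and the sender's payoff is determined at all but countably many priors. When it is the ordinary Poisson stream and the content laws are not mutually singular, Nash equilibrium alone determines public behavior. Mirrored traffic can support several MPEs.

Some questions remain open. For general exogenous traffic, we prove uniqueness of strategies only under the conditions of Theorem 4 iii). Theorem 7 concerns payoffs, and it does not assert that a Markov equilibrium exists. Its uniqueness statement does not cover detectors with several reassuring marks. Finally, although the constant in (11) is optimal, we do not claim that (11) is necessary for a given detector. The numerical examples of Li and Whinston lie outside it.

## Appendix

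### Proof of Theorem 4 i)

We use two published results.

- *Kakutani–Fan–Glicksberg* (Glicksberg, 1952). A self-correspondence of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values.
- *Arsenin–Kunugui* (Kechris, 1995, Theorem 18.18). Let $X$ be standard Borel and $Y$ Polish. A Borel subset of $X\times Y$ with compact sections in $Y$ has a Borel projection on $X$ and a Borel selection over that projection.

Put $v=c/r$ and $z=\log Z$. A *frontier* is a Borel function $F(h,\tau)\in[0,v]$ that is nonincreasing and 1-Lipschitz in $\tau\in\mathbb R$. At each node it describes the curve

$$(z,w)=(\tau+F(h,\tau),\,F(h,\tau)).$$

The sections $\Gamma_h(z)=\{w:w=F(h,z-w)\}$ are nonempty compact intervals. They have Borel endpoints and a closed graph in $z$. If $z>\tilde z$, every point of $\Gamma_h(z)$ is at most every point of $\Gamma_h(\tilde z)$. Fix a frontier $F$.

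*Step 1: one instant.* Let $\mathcal B=\{W\in L^\infty(P_0):0\le W\le v\}$, which is compact and metrizable in the weak\* topology. Given $(h,t,z,w)$ with $w\in[0,v]$, consider the triples $(a,p,W)\in[0,c]\times[0,1]\times\mathcal B$ such that:

- condition (3) holds;
- $W(\xi)\in\Gamma_{h'}(z+\log(1+a\ell(\xi)/\lambda))$ a.e., where $h'$ is $h$ followed by $(t,\xi)$;
- condition (5) holds for $u=p+E_0[\ell W]-w$.

Let $\Phi(h,t,z,w)$ be the set of resulting pairs $(a,g)$, where

$$g=\lambda E_0W+cw+cu^+\in[0,(r+\lambda+c)v].$$

For fixed $(h,t)$, the three conditions are closed in $(z,w,a,p,W)$. For the second, this holds because a weak\* limit lies a.e. between the pointwise lower and upper limits. Hence $\Phi$ has compact values and is upper semicontinuous in $(z,w)$.

The set $\Phi$ is nonempty. The values of $u$ allowed by the first two conditions form a nonempty compact interval with a closed graph in $a$. By connectedness of $[0,c]$, we can choose $u\le0$ at $a=0$, or $u\ge0$ at $a=c$, or $u=0$ at some $a$.

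The set $\Phi$ is also convex. For two triples with the same $a$, convex combinations satisfy all three conditions, and $cu^+=au$ is affine along them. For two triples with $a<\tilde a$, monotonicity gives $p\ge\tilde p$, and $W\ge\tilde W$ on $\{\ell>0\}$. Thus $u\ge\tilde u$, whereas (5) gives $u\le0\le\tilde u$. So $u=\tilde u=0$, $p=\tilde p$, and $W=\tilde W$ a.e. on $\{\ell>0\}$. By monotonicity these common values remain admissible at every intermediate intensity. On $\{\ell=0\}$, the admissible interval does not depend on $a$. Again convex combinations are solutions and $g$ is affine.

*Step 2: one segment.* Fix $(h,\tau)$. Let $\mathcal K$ be the weak\* compact, convex, metrizable set of measurable paths $(a,g)$ on $[t_h,\infty)$ with values in $[0,c]\times[0,(r+\lambda+c)v]$. To each path associate

$$w(t)=\int_t^\infty e^{-(r+\lambda+c)(s-t)}g(s)\,ds,\qquad z(t)=\tau+w(t_h)-\int_{t_h}^ta(s)\,ds.$$

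Map the path to the set of a.e. measurable selections of $t\mapsto\Phi(h,t,z(t),w(t))$. This set is convex, and it is nonempty by the measurability established below.

The graph of this correspondence is closed. Indeed, weak\* convergence of paths gives pointwise convergence of $(z,w)$. By Mazur's lemma, a weak\* limit of selections is an a.e. limit of convex combinations of their tails. Upper semicontinuity and convexity of $\Phi$ make this limit a selection.

A fixed point therefore exists. It satisfies $\dot w=(r+\lambda+c)w-g$, which is (4). So it gives a segment with $z(t_h)-w(t_h)=\tau$ whose post-arrival pairs lie on $F$.

For measurability, measure time from $t_h$, so that $\mathcal K$ is a fixed space. Elements of $\mathcal B$ and $\mathcal K$ have representatives that are jointly Borel in the element and its argument: take upper limits of averages over a refining, generating sequence of partitions. By Fubini's theorem, all the "a.e." conditions above are then Borel.

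Apply Arsenin–Kunugui first with $(p,W)$ as the compact variable. This shows that $\Phi$ has a Borel graph, and it selects $(p,W)$ as a Borel function of $(h,t,z,w,a,g)$. A second application gives Borel selections of $\Phi$. A third selects a fixed point as a Borel function of $(h,\tau)$.

*Step 3: a self-generating frontier.* Let $\mathcal TF(h,\tau)$ be the initial value $w(t_h)$ of the selected segment. For two segments at one node, $J^\xi\le0$ because $F$ is a frontier. Lemma 3 then gives $\Delta z\,\Delta w\le0$ at the start. If $\Delta\tau=\Delta z-\Delta w>0$, this forces $-\Delta\tau\le\Delta w\le0$. Thus $\mathcal TF$ is a frontier.

For two frontiers, let $\mathcal J(F,\tilde F)$ be the supremum of $\tanh((z-\tilde z)/2)(w-\tilde w)$ over all nodes and all points of the two curves. The hyperbolic tangent here equals $\rho$. So $0\le\mathcal J\le v$, and Lemma 3 gives

$$\mathcal J(\mathcal TF,\mathcal T\tilde F)\le\beta\,\mathcal J(F,\tilde F).$$

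Comparing points with the same $\tau$ gives $e\tanh(e/2)\le\mathcal J(F,\tilde F)$, where $e=\|F-\tilde F\|_\infty$.

Let $F_n=\mathcal T^n0$. Then $\mathcal J(F_n,F_k)\le\beta^nv$ for $k\ge n$, so $F_n$ converges uniformly to a frontier $F$. Passing to the limit gives $\mathcal J(F_n,F)\le\beta^nv$. Hence $\mathcal J(F_{n+1},\mathcal TF)\to0$, and $\mathcal TF=F$.

*Step 4: the equilibrium.* Start from any $\tau$ at the empty node and follow the selected segment. After an arrival, restart with $\tau=z^\xi-W(\xi)$. Since $\mathcal TF=F$, the new segment starts at $(z^\xi,W(\xi))$ for a.e. arrival. This recursion gives Borel functions that satisfy (1) and (3)–(5) a.e. By Lemma 2 they form an equilibrium, with prior log odds $\tau+F(\emptyset,\tau)$ and payoff $F(\emptyset,\tau)$. Both are continuous in $\tau$, and the first ranges over all of $\mathbb R$. ∎

### Proof of Theorem 6

The function

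$$\alpha(s)=\frac{\log\delta}{\log(1-s(1-\delta))}$$

is positive and strictly decreasing on $(0,1)$. Fix $\alpha_0$ with $\alpha(\bar\theta)<\alpha_0<\alpha(\kappa)$.

Let $\Omega=\{M,N\}$. For small $\varepsilon>0$, set $p_0=P_0(M)=\varepsilon$ and $\ell(N)=\delta-\varepsilon^{\alpha_0}$. Then $p_a=P_a(M)\to1-\delta$ as $\varepsilon\to0$. For a function $V$ of the belief,

$$H=(1-\varepsilon)\varepsilon^{\alpha_0}V(q^N)-(p_a-\delta\varepsilon)V(q^M).\tag{12}$$

For small $\varepsilon$, we thus have $H<1$ whenever $0\le V\le c/r$. Define

$$j(s)=\frac{\log m_s(M)}{-\log m_s(N)},\qquad\pi=\beta(1-\varepsilon)m_{\bar\theta}(N).$$

As $\varepsilon\to0$, we have $\pi\to\delta$ and $j(s)\sim\alpha(s)\log\varepsilon/\log\delta$.

*The first equilibrium.* Update beliefs with $\theta\equiv\bar\theta$, and let $V$ be the bounded solution of

$$V(q)=\eta\mathbf 1_{\{q\le q^*\}}+\beta E_0[m_{\bar\theta}V(q^\xi)].$$

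The right side is a contraction that preserves nonincreasing functions with values in $[0,c/r]$. So $V$ is such a function. Also $V(q)\ge\pi V(q^N)$, and $V>0$ because a run of marks $N$ leads below $q^*$.

Starting from $q^M$, a run of $\lceil j(\bar\theta)\rceil+1$ marks $N$ leads to a belief at most $q^N$. Hence

$$V(q^M)/V(q^N)\ge\pi^{\lceil j(\bar\theta)\rceil+1}=\varepsilon^{\alpha(\bar\theta)+o(1)}.\tag{13}$$

For small $\varepsilon$, (12) gives $H<0$ at every belief. By (10), condition (9) holds and full capacity is optimal. The receiver's threshold rule is a best response.

*The second equilibrium.* Update beliefs with $\theta(q)=\min(\bar\theta,\kappa/q)$. For $q\le q^*$, an arrival multiplies the odds by $m_{\bar\theta}$. For $q\ge q^*$, it multiplies $1/(1-q)$ by $m_\kappa$. So each posterior is continuous and increasing in $q$. Let $V$ be the bounded solution of

$$V(q)=\begin{cases}\eta+\beta E_0[m_{\bar\theta}V(q^\xi)],&q\le q^*,\\ \delta E_0V(q^\xi),&q>q^*.\end{cases}$$

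This is again a contraction that preserves values in $[0,c/r]$. It also preserves monotonicity, because both expressions are nonincreasing in $q$ and the first exceeds the second by $\eta(1-H)>0$. Thus $V$ is nonincreasing, and it is positive as before.

For $q>q^*$, we have $V(q)\le\delta V(q^N)$. Starting from $q^M$, the belief stays at least $q$ during $\lfloor j(\kappa)\rfloor$ marks $N$. Hence

$$V(q^M)/V(q^N)\le\delta^{\lfloor j(\kappa)\rfloor+1}=\varepsilon^{\alpha(\kappa)+o(1)}.\tag{14}$$

For small $\varepsilon$, (12) gives $0<H<1$ for all $q>q^*$. Set $p=H$ there, so that both players are indifferent. For $q\le q^*$, set $p=1>H$. All equilibrium conditions hold.

*Payoffs.* Iterate $V(q)\ge\pi V(q^N)$ in the first equilibrium, and $V(q)\le\delta V(q^N)$ in the second, until the belief is at most $q^*$. Near $q=1$, the first value is at least a positive multiple of $(1-q)^{\gamma_1}$, and the second is at most a multiple of $(1-q)^{\gamma_2}$, where

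$$\gamma_1=\frac{\log\pi}{\log m_{\bar\theta}(N)}\to\alpha(\bar\theta),\qquad\gamma_2=\frac{\log\delta}{\log m_\kappa(N)}\to\alpha(\kappa).$$

For small $\varepsilon$ we have $\gamma_1<\gamma_2$, which proves the last assertion. ∎

In the numerical instance of Section 4, $H=10^{-5}V(q^N)-0.50001\,V(q^M)$. There $\pi>0.49$, $j(\bar\theta)<12$ and $j(\kappa)>18$. The ratio in (13) is at least $0.49^{13}>9\times10^{-5}$, and the ratio in (14) is at most $2^{-19}<2\times10^{-6}$. So $H$ has the required sign in each equilibrium.

### Proof of Theorem 7

*Existence.* Content-based pairs $(a,p)$ form a countable product of copies of $[0,c]\times[0,1]$. At each sequence of marks, the belief is continuous in $a$. The value $w$ is continuous in $p$, because it is a uniform limit of the iterates in Lemma 2, each of which depends continuously on finitely many coordinates.

Map $(a,p)$ to the set of pairs $(a',p')$ that maximize $a'u$ and $p'(\kappa-q\theta)$ at every sequence. Kakutani–Fan–Glicksberg gives a fixed point, which is a mirrored equilibrium by Lemma 2.

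*Ordering.* Write $o=q/(1-q)$. Let $K$ be the supremum of $(\rho\,\Delta w)^+$ over all pairs of content-based mirrored equilibria, where now $\rho=(o-\tilde o)/(o+\tilde o)$. Take a pair with $o>\tilde o$ and $d=\Delta w>0$. Put

$$\varphi=\Delta w^\xi,\qquad k=\frac{\theta o-\tilde\theta\tilde o}{o-\tilde o},\qquad s=\frac{\theta o+\tilde\theta\tilde o}{o+\tilde o}\le\bar\theta,\qquad\hat K=K/\rho.$$

Continuations are equilibria of the same class, and $\rho^\xi=\rho\,m_k/m_s$. Thus

$$m_k\varphi\le\hat Km_s,\qquad E_0[m_k\varphi]\le\hat K.\tag{15}$$

It suffices to prove $d\le\beta_1\hat K$ with a constant $\beta_1<1$ independent of the pair, since this gives $K=0$.

*Case 1: $\theta\le\tilde\theta$ and $\theta<\bar\theta$.* Here $p\le H$, so (9) gives $d\le\delta E_0\varphi$. Also $k\le s$.

If $k\ge0$, then $m_k>0$ and $(\ell-1)/m_k\le\ell-1$. Hence $E_0[m_s/m_k]\le1$, and (15) gives $E_0\varphi\le\hat K$.

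If $k<0$, then $q\theta<\tilde q\tilde\theta$ and $\tilde\theta>0$. Thus $H\ge p\ge\tilde p\ge\tilde H$, which gives $E_a\varphi\le\delta E_0\varphi\le E_0\varphi$. Therefore $E_0\varphi\le E_0[m_k\varphi]\le\hat K$.

In both subcases, $d\le\delta\hat K$.

*Case 2: $\theta>\tilde\theta$, or $\theta=\tilde\theta=\bar\theta$.* Here $k\ge\theta>0$ and $H\le p\le\tilde p$. By (9) and (10),

$$d\le\beta E_0[m_{\bar\theta}\varphi]=(1-\eta)\delta E_0\varphi+\eta E_a\varphi.\tag{16}$$

If $k=\bar\theta$, this gives $d\le\beta\hat K$. If $k<\bar\theta$, then $\theta<\bar\theta$, so also $d\le\delta E_0\varphi\le\beta E_0\varphi$. As $m_k$ is a convex combination of 1 and $m_{\bar\theta}$, again $d\le\beta\hat K$.

Now let $k>\bar\theta$. Then $\tilde\theta<\bar\theta$, so $\tilde H\ge\tilde p\ge H$. Together with (16), this gives

$$\delta E_0\varphi\le E_a\varphi,\qquad d\le E_a\varphi.\tag{17}$$

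Write $\ell_N=\ell(N)$ and $G(k)=E_0[(\ell-\ell_N)m_{\bar\theta}/m_k]$ for $k\in[\bar\theta,1]$. By (11),

$$0<G(1)=1-\ell_N\big(1+(1-\bar\theta)\chi^2\big)<1-\ell_N/\delta.$$

Fix $k_1\in(\bar\theta,1)$ with $G(k_1)<1-\ell_N/\delta$.

If $k\le k_1$, write $m_k=\nu m_{\bar\theta}+(1-\nu)\ell$, where $\nu\ge\nu_1=(1-k_1)/(1-\bar\theta)>0$. Then (15)–(17) give

$$\hat K\ge d\,\big(1+\nu_1(1/\beta-1)\big).$$

If $k>k_1$, then $\varphi\le\hat Km_{\bar\theta}/m_{k_1}$ at every mark other than $N$, because $\ell>1$ there. By (17),

$$(1-\ell_N/\delta)\,d\le E_a\varphi-\ell_NE_0\varphi=E_0[(\ell-\ell_N)\varphi]\le G(k_1)\hat K.$$

Every case gives a uniform factor below 1, so $K=0$. Uniqueness outside a countable set follows as in Theorem 4.

*Sharpness.* In the family constructed for Theorem 6, $\chi^2\to(1-\delta)/\delta=r/\lambda$ as $\varepsilon\to0$. Hence

$$\frac{r(\lambda+c)}{\lambda^2\chi^2}\to1+\frac c\lambda.$$

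Taking $c/\lambda$ small and $L>\lambda/c$ makes this ratio arbitrarily close to 1, while the two equilibria have different payoffs on an interval of priors. ∎
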